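# A Short Privacy Proof for Inconsistency Measures on Conflict Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohapatra, Gilad, He, and Kimelfeld estimate the inconsistency of a private database by greedily bounding the degrees of its conflict graph and adding noise to a count. Their privacy theorem rests on the stability of the greedy step. Existing proofs of stability follow the chains of changed decisions that one new node causes. We replace these arguments with one inequality between degree counters, checked one edge at a time. It gives the privacy guarantees for all three of their measures. For the number of problematic tuples, the theorem as printed is false, and we prove it with the sharp noise multiplier $\theta+1$ in place of $\theta$.

## 1 Introduction

An inconsistency measure expresses how badly a database violates its integrity constraints. Mohapatra et al. [1] show how to release three such measures under Differential Privacy (DP): the number of conflicts $\mathcal I_{\mathsf{MI}}$, the number of problematic tuples $\mathcal I_{\mathsf P}$, and the repair size $\mathcal I_{\mathsf R}$. Their main privacy theorem [1, Theorem 1] concerns the first two. The algorithm privately selects a degree bound $\theta$, applies the greedy projection of Day, Li, and Lyu [2] to the conflict graph, and perturbs the resulting count.

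The difficulty is that one new node can change arbitrarily many greedy decisions. Following [2], the proof in [1] builds a sequence of intermediate edge lists and traces a chain of changed decisions between each consecutive pair. Recent analyses [5, 6] arrange the changed edges into alternating paths. For $\mathcal I_{\mathsf R}$, [1] uses a separate induction with several cases and subcases.

We compare only the degrees in the two runs. If one run keeps a common edge that the other rejects, the two degrees move one step closer at one endpoint, and at most one step apart at the other. So the total degree gap does not grow. No intermediate graphs or paths are needed.

This note makes three contributions. First, we use this observation to prove the main theorem exactly as stated for $\mathcal I_{\mathsf{MI}}$. For $\mathcal I_{\mathsf P}$, we refute the printed statement and prove its sharp correction. Second, we obtain the vertex cover theorem [1, Theorem 5] as the case $\theta=1$. Third, we give a short proof of the utility bound [1, Theorem 2] for exactly those privacy budgets for which it is true. The only external facts used are the Laplace mechanism and composition.

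## 2 Preliminaries

### 2.1 Databases and Inconsistency Measures

Let $D$ be a database and $\Sigma$ a set of denial constraints on pairs of tuples. The *conflict graph* $\mathcal G$ is the simple graph on the tuple identifiers in which two tuples are adjacent if they jointly violate $\Sigma$. As in [1], $\mathcal I_{\mathsf{MI}}$ is its number of edges, $\mathcal I_{\mathsf P}$ is its number of nodes of positive degree, and $\mathcal I_{\mathsf R}$ is its minimum vertex cover size.

### 2.2 Differential Privacy

Two databases are *neighbors* if one is obtained from the other by deleting a tuple. Two graphs are neighbors if one is obtained by deleting a node with its edges. Neighboring databases have neighboring conflict graphs, since an edge depends only on its two tuples.

A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]$ for all neighbors $X,X'$ and all events $S$. On graphs, this is called *node DP*. Write $\mathrm{Lap}(b)$ for the distribution with density $e^{-|x|/b}/(2b)$. We use two standard facts [10, 11].

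- **Laplace mechanism.** If $h$ differs by at most $\Delta$ between neighbors, then $h+\mathrm{Lap}(b)$ is $(\Delta/b)$-DP.
- **Composition.** An $\varepsilon_1$-DP mechanism, followed by one that is $\varepsilon_2$-DP for each fixed output of the first, is $(\varepsilon_1+\varepsilon_2)$-DP.

**Graph projection.** Fix a *stable* edge ordering, meaning that neighboring graphs list their common edges in the same order. The lexicographic order on identifiers is an example. Given an integer $\theta\ge1$, the edge addition algorithm [2] scans the edges in order. It keeps an edge exactly when both endpoints currently have fewer than $\theta$ kept edges. In the resulting subgraph, let $m_\theta(\mathcal G)$ be the number of edges and $p_\theta(\mathcal G)$ the number of nodes of positive degree.

## 3 Projected Measures under Node Insertion

**Problem setup.** Let $\mathcal G$ be obtained from $\mathcal G'$ by deleting a node $v$. Run the edge addition algorithm on both graphs together along the edge list of $\mathcal G'$, with the run on $\mathcal G$ skipping the edges at $v$. By stability, each run computes the projection of its own graph. Let $d(u)$ and $d'(u)$ count the edges kept so far at $u$ in the runs on $\mathcal G$ and $\mathcal G'$.

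**Sensitivity analysis.** The following lemma is the whole combinatorial argument.

**Lemma 1.** *Throughout the scan,*
$$\Phi:=\sum_{u\ne v}|d'(u)-d(u)|\ \le\ d'(v).$$

*Proof.* Both sides start at $0$. An edge kept by both runs or by neither changes neither side. A kept edge at $v$ raises $d'(v)$ by $1$ and $\Phi$ by at most $1$.

Any remaining edge avoids $v$ and is kept by exactly one run. One of its endpoints then has degree $\theta$ in the rejecting run and degree below $\theta$ in the keeping run. That endpoint's term falls by $1$, and the other endpoint's term rises by at most $1$. So $\Phi$ does not increase. ∎

**Lemma 2.** *For every integer $\theta\ge1$,*
$$0\le m_\theta(\mathcal G')-m_\theta(\mathcal G)\le\theta
\qquad\text{and}\qquad
1-\theta\le p_\theta(\mathcal G')-p_\theta(\mathcal G)\le1+\theta .$$

*Proof.* Let $t=d'(v)\le\theta$ at the end of the scan. Summing degrees and applying Lemma 1 gives
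$$2\big(m_\theta(\mathcal G')-m_\theta(\mathcal G)\big)=t+\sum_{u\ne v}\big(d'(u)-d(u)\big)\in[0,2t].$$
Lemma 1 also shows that at most $t$ nodes other than $v$ change degree. If $t=0$, then $p_\theta$ is unchanged. Otherwise $v$ contributes $1$ to its change, and the other nodes contribute between $-t$ and $t$. ∎

**Example 1.** Let $\mathcal G'$ have the edge list $yb,\ va,\ vz,\ ax,\ ab,\ bc$, and let $\theta=2$. The edges at $v$ raise $\Phi$ to $2$. Only the run on $\mathcal G$ keeps $ab$, which closes the gap at $a$ and opens one at $b$. Only the run on $\mathcal G'$ keeps $bc$, which closes the gap at $b$ and opens one at $c$. Thus $\Phi$ stays at $2$. The count $m_2$ goes from $3$ to $5$, and $p_2$ goes from $4$ to $7$.

## 4 DP Graph Projection for $\mathcal I_{\mathsf{MI}}$ and $\mathcal I_{\mathsf P}$

### 4.1 The Projection Mechanism

Let $\Theta$ be a public finite set of positive integers, with minimum $\theta_{\min}$ and maximum $\theta_{\max}$. Put
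$$(f_\theta,s_\theta)=(m_\theta,\ \theta)\ \text{ for }\mathcal I_{\mathsf{MI}},\qquad (f_\theta,s_\theta)=(p_\theta,\ \theta+1)\ \text{ for }\mathcal I_{\mathsf P}.$$

> **Algorithm 1** (after [1, Algorithm 2])
> 1. Build the conflict graph $\mathcal G$.
> 2. Select $\theta^*\in\Theta$ by any $\varepsilon_1$-DP mechanism.
> 3. Return $f_{\theta^*}(\mathcal G)+\mathrm{Lap}(s_{\theta^*}/\varepsilon_2)$.

For $\mathcal I_{\mathsf{MI}}$, this is exactly the algorithm of [1]. For $\mathcal I_{\mathsf P}$, the noise scale printed there is $\theta^*/\varepsilon_2$.

**Privacy analysis.** The main theorem now follows.

**Theorem 1.** *For both measures, Algorithm 1 is $(\varepsilon_1+\varepsilon_2)$-node DP in $\mathcal G$ and $(\varepsilon_1+\varepsilon_2)$-DP in $D$.*

*Proof.* By Lemma 2, $f_\theta$ differs by at most $s_\theta$ between neighboring graphs, and hence between neighboring databases. So line 3 is $\varepsilon_2$-DP for each fixed $\theta^*$. Compose it with line 2. ∎

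The change for $\mathcal I_{\mathsf P}$ is necessary, because deleting the center of a star with $\theta$ leaves removes $\theta+1$ problematic nodes. Appendix A.1 proves the following.

**Proposition 1.** *For $\mathcal I_{\mathsf P}$ with the printed scale $\theta^*/\varepsilon_2$, Algorithm 1 is $\big(\varepsilon_1+(1+1/\theta_{\min})\varepsilon_2\big)$-DP. With selector (1) below, it is not $(\varepsilon_1+\varepsilon_2)$-DP whenever $\varepsilon_1<\varepsilon_2/\theta_{\max}$.*

### 4.2 Parameter Selection

For line 2, [1, Algorithm 3] uses the exponential mechanism [12] with
$$\Pr[\theta^*=\theta]\propto e^{q(\mathcal G,\theta)/\lambda},\qquad
q(\mathcal G,\theta)=f_\theta(\mathcal G)-f_{\theta_{\max}}(\mathcal G)-\frac{\sqrt2\,\theta}{\varepsilon_2},\qquad
\lambda=\frac{2\theta_{\max}}{\varepsilon_1}.\tag{1}$$

**Privacy analysis.** Lemma 2 of [1] asserts that $q$ has sensitivity $\theta_{\max}$. For $\mathcal I_{\mathsf{MI}}$, this is immediate from our Lemma 2. For $\mathcal I_{\mathsf P}$, it fails: in Example 1 with $\Theta=\{1,2\}$, both graphs have $p_1=4$, so $q(\cdot,1)$ changes by $3$. The selector nevertheless needs no correction, since only the range of the score changes matters [9].

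**Lemma 3.** *For both measures, selector (1) is $\varepsilon_1$-node DP.*

*Proof.* Pass from $\mathcal G$ to $\mathcal G'$. By Lemma 2, every $f_\theta$ changes by an amount in $[1-\theta_{\max},1+\theta_{\max}]$. The term $f_{\theta_{\max}}$ is common to all scores, so the score changes lie in one interval of length $2\theta_{\max}=\lambda\varepsilon_1$. Hence, for some $c>0$, every weight $e^{q/\lambda}$ is multiplied by a factor in $[c,ce^{\varepsilon_1}]$, and so is the sum of the weights. Each probability therefore changes by a factor in $[e^{-\varepsilon_1},e^{\varepsilon_1}]$. ∎

**Optimized selection.** The variant in [1, Algorithm 4 and Theorem 4] uses the number of nodes as an extra candidate. That number differs between neighbors, so we make no claim for this variant as printed. It is covered once the number is replaced by a public integer $N$ and the noisy degree bound is rounded into $\{1,\dots,N\}$.

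Indeed, its first step applies the Laplace mechanism to maximum value frequencies, each of sensitivity $1$. It then runs two rounds of (1), and Lemma 3 applies to each once the earlier outputs are fixed. The extra candidate has a constant score, just as $\theta_{\max}$ does, so it does not widen the interval in that proof. The three budgets sum to $\varepsilon_1$.

**Utility analysis.** Let $a$ be the true measure and $o$ the output. Following [1], put
$$\tilde q(\theta)=f_\theta(\mathcal G)-a-\sqrt2\,\theta/\varepsilon_2.$$
Let $\tilde q_{\mathrm{opt}}$ be its maximum on $\Theta$ and $\Theta_{\mathrm{opt}}$ its set of maximizers.

**Theorem 2.** *Use selector (1), and in line 3 use Laplace noise of any scale $b_{\theta^*}\le\lambda$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$|o-a|\le-\tilde q_{\mathrm{opt}}+\tau,\qquad\text{where }\ \tau=\frac{2\theta_{\max}}{\varepsilon_1}\ln\frac{|\Theta|}{|\Theta_{\mathrm{opt}}|\,\beta}.$$

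*Proof.* Let $g_\theta=\tilde q_{\mathrm{opt}}-\tilde q(\theta)$. Since $q-\tilde q$ does not depend on $\theta$, we have $\Pr[\theta^*=\theta]\le e^{-g_\theta/\lambda}/|\Theta_{\mathrm{opt}}|$.

The projection is a subgraph, so $0\le a-f_\theta(\mathcal G)\le-\tilde q_{\mathrm{opt}}+g_\theta$. Given $\theta^*=\theta$, the bound can thus fail only if the noise exceeds $\tau-g_\theta$ in absolute value. This has probability at most $e^{-(\tau-g_\theta)/\lambda}$, trivially so when $\tau<g_\theta$. Multiplying the two bounds and summing over $\theta$ gives $|\Theta|e^{-\tau/\lambda}/|\Theta_{\mathrm{opt}}|=\beta$. ∎

With the printed scale, the hypothesis reads $\varepsilon_1\le2\varepsilon_2$. In this range we recover [1, Theorem 2] for both measures, without its factor $2$ inside the logarithm or its restriction on $\beta$. Outside this range that theorem is false (Appendix A.2). With the corrected scale for $\mathcal I_{\mathsf P}$, it suffices that $\varepsilon_1\le\varepsilon_2$. The split $(\varepsilon_1,\varepsilon_2)=(0.4,0.6)$ used in [1] meets both conditions.

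## 5 DP Vertex Cover for $\mathcal I_{\mathsf R}$

Algorithm 5 of [1] scans the edges in stable order and adds both endpoints of every still uncovered edge to a set $C$. It returns $|C|+\mathrm{Lap}(2/\varepsilon)$. (The pseudocode in [1] writes $\varepsilon/2$, but the accompanying proof uses scale $2/\varepsilon$.)

**Theorem 3** ([1, Proposition 3 and Theorem 5]). *The size $|C|$ differs by at most $2$ between neighbors, the algorithm is $\varepsilon$-node DP, and $\mathcal I_{\mathsf R}\le|C|\le2\,\mathcal I_{\mathsf R}$.*

*Proof.* The scan is the edge addition algorithm with $\theta=1$, so $|C|=2m_1(\mathcal G)$. Lemma 2 and the Laplace mechanism give the first two claims. The third is the classical argument [13]: $C$ covers every edge, and every cover contains an endpoint of each of the $m_1(\mathcal G)$ disjoint kept edges. ∎

## 6 Related Work

**Greedy projections.** The mechanisms studied here are from [1], and the projection and its first analysis are from [2]. The multiplier $\theta+1$ is not new: Song et al. [3, Lemma D.3] prove it for the number of projected nodes with at least a given degree, using intermediate graphs. Blocki, Grigorescu, and Mukherjee [7] bound the sensitivity of the greedy matching size and apply it to private vertex cover estimation. Jain, Smith, and Wagaman [4] study how far the projected edge set itself can move, which Lemma 1 does not address.

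The closest recent analyses concern edge weights in $[0,1]$, scanned in decreasing order. Using alternating paths, Aden-Ali et al. [5] show that a new node changes the kept weight by at most $\theta$. Bobocea and Smith [6] add that the change is nonnegative. Both facts also follow from Lemma 2. The edges of weight above $s$ form a prefix $\mathcal G_{>s}$ of the scan, so the kept weight equals $\int_0^1m_\theta(\mathcal G_{>s})\,ds$.

**Non-expansive matching rules.** The inequality of Lemma 1 is implicit in the path arguments of [2, 5], since an alternating path changes degrees only at its ends. Our contribution is to prove it directly as a loop invariant and to derive the guarantees of [1] from it. The same kind of step is known in queueing theory: Moyal, Bušić, and Mairesse [8] show that, for several matching policies, a common arrival never increases the $\ell_1$ distance between two buffer states. The range argument in Lemma 3 is that of Dong, Durfee, and Rogers [9].

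## 7 Future Work

Lemma 1 uses the fact that an edge has two endpoints, so that one falling term pays for one rising term. Constraints on three or more tuples would need a different argument.

## 8 Conclusions

One invariant on degree counters controls the projected counts, the selection of the degree bound, and the greedy vertex cover. It proves the main privacy theorem of [1] for $\mathcal I_{\mathsf{MI}}$, its sharp correction for $\mathcal I_{\mathsf P}$, and the guarantee for $\mathcal I_{\mathsf R}$.

## A Deferred Proofs

These arguments show that the two corrections are necessary. Theorems 1–3 do not depend on them.

### A.1 Proof for Proposition 1

By Lemma 2, noise of scale $\theta/\varepsilon_2$ makes line 3 $(1+1/\theta)\varepsilon_2$-DP. Composition gives the first claim.

For the second, take the functional dependency $A\to B$. Let $D$ consist of $\theta_{\max}$ tuples with values $(0,0)$, and let $D'$ also contain a tuple $(0,1)$. Then $\mathcal G$ has no edges and $\mathcal G'$ is a star. So $p_\theta(\mathcal G)=0$ and $p_\theta(\mathcal G')=\theta+1$ for all $\theta\in\Theta$.

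Let $P$ and $P'$ be the distributions (1) on $D$ and $D'$. The score change is largest at $\theta_{\max}$, so $P'(\theta_{\max})\ge P(\theta_{\max})>0$. For $y\ge\theta_{\max}+1$,
$$\frac{\Pr_{D'}[o>y]}{\Pr_{D}[o>y]}
=\frac{\sum_\theta P'(\theta)\,e^{-\varepsilon_2(y-\theta-1)/\theta}}{\sum_\theta P(\theta)\,e^{-\varepsilon_2y/\theta}}
\ \xrightarrow{\,y\to\infty\,}\
\frac{P'(\theta_{\max})}{P(\theta_{\max})}\,e^{\varepsilon_2(1+1/\theta_{\max})}.$$
The limit exceeds $e^{\varepsilon_1+\varepsilon_2}$ when $\varepsilon_1<\varepsilon_2/\theta_{\max}$. ∎

With $\Theta=\{\theta\}$ and noise scale $s/\varepsilon_2$, the same ratio equals $e^{\varepsilon_2(\theta+1)/s}$. Hence no multiplier $s<\theta+1$ makes Theorem 1 true for all budgets.

### A.2 The Budget Condition in Theorem 2

Suppose that $\varepsilon_1>2\varepsilon_2$, so that $b=\theta_{\max}/\varepsilon_2>\lambda$. On a consistent database, $o-a$ is just the Laplace noise. The bound of [1, Theorem 2] has the form $K+\lambda\ln(1/\beta)$, where $K>0$ does not depend on $\beta$. With the printed scale, it fails with probability at least
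$$\Pr[\theta^*=\theta_{\max}]\;e^{-K/b}\,\beta^{\lambda/b}.$$
Since $\lambda/b<1$, this exceeds $\beta$ for all sufficiently small $\beta$. ∎
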